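\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IG}{\mathrm{IG}}
\newcommand{\BS}{\mathrm{BS}}

\title{Why Do the Explanations Respect Monotonicity?\\ One Reflection for Integrated Gradients and Baseline Shapley}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is built to be monotonic, its explanations should show it. Chen (2023) determined which of four monotonicity axioms hold for Integrated Gradients and which hold for the baseline Shapley value. Do the two methods need separate analyses? We give a shorter, self-contained proof of the whole classification. The only positive claim that is not immediate from the formulas concerns weak pairwise monotonicity. We prove it for both methods at once by subtracting from the model its mirror image and reading off a sign. There is no case analysis over coalitions and no identity between Shapley weights. The two negative claims follow from examples that can be checked by inspection.
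\end{abstract}

\section{Introduction}

A lender that uses a machine learning model has to account for the decisions it produces. A common way to do so is attribution, which divides a prediction among the input features. Two standard attribution methods are Integrated Gradients (IG) \cite{sty} and the baseline Shapley value (BShap) \cite{sn}. Both descend from rules for sharing costs \cite{fm}.

Models in this setting often encode domain knowledge. An extra late payment should never lower the predicted risk, which is individual monotonicity. A long delay should count at least as much as a short one, which is pairwise monotonicity. Chen \cite{chen} studied four axioms asking that such knowledge be visible in the attributions: demand individual monotonicity (DIM), and average individual, weak pairwise and strong pairwise monotonicity (AIM, AWPM, ASPM). The main result of \cite{chen} is that IG has all of them except DIM and BShap has all of them except ASPM. For AWPM, the two features must share a baseline value.

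Most of the length of that proof goes to AWPM, which is established once for each method. This leads to our question. \textbf{Is there a single reason why both methods rank a pair of features correctly?}

Several parts of the classification have an earlier history. DIM for BShap and its failure for IG go back to Friedman and Moulin \cite{fm}. ASPM for IG is an instance of the symmetric monotonicity studied by Lundstrom and Razaviyayn \cite{lr}. AWPM for BShap amounts to the classical fact that the Shapley value respects the desirability relation \cite{mp}, and a recent version for text models appears in \cite{cg}. The shortest proofs of this fact that we know take one of two routes. One matches the coalitions in the two Shapley sums and compares them in two cases \cite{chen}. The other regroups the sums and merges their weights into a formula for the difference of two values; see \cite{jia}. Either route leaves IG to a second argument.

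Our contributions are the following.
\begin{enumerate}
\item We derive AIM and AWPM, for both methods, from one sign rule. For AIM the rule is applied to the model $f$. For AWPM it is applied to $f-f\circ\sigma$, where $\sigma$ exchanges the two features.
\item We prove both negative claims without evaluating a nontrivial integral or using numerical approximations.
\item As a by-product, we find exactly where BShap satisfies the ASPM inequality.
\end{enumerate}

The theorem is elementary, and three of its claims (DIM for BShap, AIM and ASPM for IG) already had immediate proofs. We keep those arguments in compressed form. Our tools are also old. Comparing a function with its reflection is familiar from the method of moving planes \cite{gnn}, the sign rule is a linear form of Young's monotonicity \cite{young}, and links between symmetry, monotonicity and desirability are known for cooperative games \cite{malawski}. What we add is the observation that every step used by either method meets the mirror. This is inequality \eqref{eq:cross}, and it lets one argument replace two.

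Section 2 fixes the notation and records three properties of the two formulas. Section 3 proves the classification. Section 4 contains further examples, which the proof does not need, and Section 5 concludes.

\section{Preliminaries}

Let $M=\{1,\dots,m\}$ index the features and let $e_1,\dots,e_m$ be the standard basis of $\mathbb{R}^m$. A model is a real function $f$ on a box $[a,b]\subset\mathbb{R}^m$, and $z$ denotes a general point.

\subsection{Attribution}

A baseline attribution method assigns a vector $A(x,x',f)\in\mathbb{R}^m$ to an explicand $x\in[a,b]$, a baseline $x'\in[a,b]$ and a model $f$, with $A(x',x',f)=0$. We omit arguments that are clear from the context. Put $d=x-x'$, and let $R$ be the box with opposite corners $x'$ and $x$.

\subsubsection{Integrated Gradients}

With $z(t)=x'+td$, define
\begin{equation}\label{eq:ig}
\IG_i(f)=d_i\int_0^1 \partial_i f(z(t))\,dt,
\end{equation}
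which is read as $0$ when $d_i=0$. Statements about IG assume only that the integrals in them exist.

\subsubsection{Baseline Shapley Value}

For $S\subseteq M$, let $z^S$ be the corner of $R$ that agrees with $x$ on $S$ and with $x'$ elsewhere. Define
\begin{equation}\label{eq:bs}
\BS_i(f)=\sum_{S\subseteq M\setminus i} w_{|S|}\bigl(f(z^{S\cup i})-f(z^S)\bigr),
\qquad w_k=\frac{k!\,(m-k-1)!}{m!}.
\end{equation}
Statements about BShap assume no regularity of $f$.

\subsection{Axioms}

Let $A$ be IG or BShap. Formulas \eqref{eq:ig} and \eqref{eq:bs} involve only the values of $f$ on $R$, and three properties can be read off from them.

\begin{description}
\item[Linearity.] $A_i(f)$ is linear in $f$.

\item[Anonymity.] If the exchange $\sigma$ of coordinates $i$ and $j$ fixes $x$ and $x'$, then $A_j(f)=A_i(f\circ\sigma)$. Indeed, $\sigma R=R$, $\sigma z(t)=z(t)$, $\sigma z^S=z^{\sigma S}$ and $|\sigma S|=|S|$, so the two sides differ only in the names of the features.

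\item[Sign rule.] Let $d_i\ge0$. By an \emph{$i$-step} we mean a pair of points of $R$ of the form
\[
\bigl(z(t),\,z(t)+ce_i\bigr)\ \text{ with } c>0,
\qquad\text{or}\qquad
\bigl(z^S,\,z^{S\cup i}\bigr)\ \text{ with } i\notin S .
\]
If $f(u)\le f(v)$ for every $i$-step $(u,v)$, then $A_i(f)\ge0$. Indeed, both formulas give $0$ when $d_i=0$. When $d_i>0$, the integrand of \eqref{eq:ig} and the summands of \eqref{eq:bs} are nonnegative.
\end{description}

\subsection{Individual and pairwise monotonicity}

We use the definitions of \cite{chen}. Each inequality below is required for all $z$ and all $c>0$ such that the two points being compared lie in $[a,b]$.

\begin{definition}[Individual Monotonicity]
A model $f$ is \emph{individually monotonic} in $\alpha$ if $f(z)\le f(z+ce_\alpha)$.
\end{definition}

\begin{definition}[Weak and Strong Pairwise Monotonicity]
A model $f$ is \emph{weakly monotonic} in $\beta$ over $\gamma$ if
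\begin{equation}\label{eq:pair}
f(z+ce_\gamma)\le f(z+ce_\beta)
\end{equation}
whenever $z_\beta=z_\gamma$. It is \emph{strongly monotonic} in $\beta$ over $\gamma$ if \eqref{eq:pair} holds without that restriction.
\end{definition}

Let $\sigma$ exchange coordinates $\beta$ and $\gamma$. A point $y$ with $y_\beta>y_\gamma$ can be written as $z+ce_\beta$ with $z_\beta=z_\gamma$ and $c>0$, and then $\sigma y=z+ce_\gamma$. So weak monotonicity says that, for $y,\sigma y\in[a,b]$,
\begin{equation}\label{eq:mirror}
f(y)\ge f(\sigma y)\quad\text{whenever } y_\beta\ge y_\gamma .
\end{equation}

In \cite{chen}, both features of a pair are also required to be individually monotonic. Our positive results do not need this, and all our counterexamples satisfy it.

\section{Preservation of Monotonicity}

We prove the following result, defining each axiom where it is first needed.

\begin{maintheorem}[Chen \cite{chen}]
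IG preserves AIM and ASPM, but not DIM. BShap preserves DIM and AIM, but not ASPM. Both preserve AWPM whenever the two features have the same baseline value, and in particular for $x'=0$.
\end{maintheorem}

\subsection{Demand Individual Monotonicity}

\begin{definition}[DIM]
A method preserves DIM if $A_\alpha(x,x',f)$ is nondecreasing in $x_\alpha$ whenever $f$ is individually monotonic in $\alpha$.
\end{definition}

\begin{theorem}
BShap satisfies DIM.
\end{theorem}
\begin{proof}
In \eqref{eq:bs} with $i=\alpha$, each $f(z^{S\cup\alpha})$ is nondecreasing in $x_\alpha$, and no $f(z^S)$ depends on $x_\alpha$.
\end{proof}

For IG we use the minimum function, which also serves in \cite{sty} to contrast the two methods.

\begin{example}[IG violates DIM]\label{ex:dim}
Let $f(z)=\min(z_1,z_2)$ on $[0,3]^2$ and $x'=0$. On the open segment to $x=(1,2)$ we have $\partial_1f=1$, so $\IG_1=1$. On the open segment to $x=(3,2)$ we have $\partial_1f=0$, so $\IG_1=0$.
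\end{example}

\subsection{Average Individual Monotonicity}

\begin{definition}[AIM]
A method preserves AIM if $A_\alpha(x,x',f)\ge0$ whenever $f$ is individually monotonic in $\alpha$ and $x\ge x'$.
\end{definition}

\begin{theorem}
IG and BShap satisfy AIM.
\end{theorem}
\begin{proof}
Apply the sign rule to $f$ with $i=\alpha$.
\end{proof}

\subsection{Average Weak Pairwise Monotonicity}

Both pairwise axioms compare attributions per unit of change. For $d_\beta,d_\gamma>0$, the required inequality is
\begin{equation}\label{eq:unit}
\frac{A_\beta(f)}{d_\beta}\ \ge\ \frac{A_\gamma(f)}{d_\gamma}.
\end{equation}

\begin{definition}[AWPM]
A method preserves AWPM if \eqref{eq:unit} holds whenever $f$ is weakly monotonic in $\beta$ over $\gamma$, $d_\beta,d_\gamma>0$ and $x_\beta=x_\gamma$.
\end{definition}

\begin{theorem}\label{thm:awpm}
If $x'_\beta=x'_\gamma$, then IG and BShap satisfy AWPM.
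\end{theorem}
\begin{proof}
The exchange $\sigma$ of $\beta$ and $\gamma$ fixes $x$ and $x'$. Put $g=f-f\circ\sigma$ on $R$. Every $\beta$-step $(u,v)$ satisfies
\begin{equation}\label{eq:cross}
u_\beta\le u_\gamma=v_\gamma\le v_\beta,
\end{equation}
because a step of IG starts on the mirror $z_\beta=z_\gamma$, and a step of BShap runs through the whole common range of the two coordinates. Hence $g(u)\le0\le g(v)$ by \eqref{eq:mirror}. Anonymity, linearity and the sign rule now give
\[
A_\beta(f)-A_\gamma(f)=A_\beta(g)\ge0 .
\]
Divide by $d_\beta=d_\gamma$.
\end{proof}

\begin{remark}
The function $g$ need not be monotonic in $\beta$. It suffices that $g\le0$ on one side of the mirror and $g\ge0$ on the other. Of the weights in \eqref{eq:bs}, we used only that they are nonnegative and depend on $|S|$ alone. The same proof therefore covers the Banzhaf value, for which $w_k=2^{1-m}$.
\end{remark}

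As noted in \cite{chen}, the condition on the baseline cannot be dropped.

\begin{example}
The model $f(z)=z_1^2+z_2^2$ on $[0,2]^2$ is symmetric, hence weakly monotonic in $1$ over $2$. For $x=(2,2)$ and $x'=(0,1)$, both methods return $(4,3)$. The attributions per unit are $2$ and $3$, so \eqref{eq:unit} fails.
\end{example}

\subsection{Average Strong Pairwise Monotonicity}

\begin{definition}[ASPM]
A method preserves ASPM if \eqref{eq:unit} holds whenever $f$ is strongly monotonic in $\beta$ over $\gamma$ and $d_\beta,d_\gamma>0$.
\end{definition}

\begin{theorem}
IG satisfies ASPM.
\end{theorem}
\begin{proof}
By \eqref{eq:ig} and \eqref{eq:pair},
\[
\frac{\IG_\beta}{d_\beta}-\frac{\IG_\gamma}{d_\gamma}
=\int_0^1\lim_{c\downarrow0}\frac{f(z(t)+ce_\beta)-f(z(t)+ce_\gamma)}{c}\,dt\ \ge\ 0. \qedhere
\]
\end{proof}

BShap fails for a reason known in cost sharing: it does not divide a function of total demand in proportion to the demands \cite{fm}.

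\begin{example}[BShap violates ASPM]\label{ex:aspm}
The model $f(z)=\min(z_1+z_2,1)$ on $[0,2]^2$ satisfies \eqref{eq:pair} with equality. Take $x'=0$ and $x=(2,1)$. Then $f$ is $0$ at the baseline and $1$ at the other three corners of $R$, so $\BS_1=\BS_2=\frac12$. Per unit, feature $1$ receives $\frac14$ and feature $2$ receives $\frac12$.
\end{example}

This completes the proof of the Main Theorem.

\section{Further Examples}

\subsection{Smooth models}

The models in Examples~\ref{ex:dim} and~\ref{ex:aspm} are differentiable almost everywhere, as \cite{chen} requires. Both failures also occur for polynomials on $[0,4]^2$ with $x'=0$.

For $f(z)=z_1(8-z_1)z_2$ and $x=(s,1)$, we have $\IG_1=4s-\frac23s^2$. This falls from $6$ at $s=3$ to $\frac{16}{3}$ at $s=4$, violating DIM. For $f(z)=(z_1+z_2)^3$ and $x=(2,1)$, we have $\BS=(17,10)$. Since $\frac{17}{2}<10$, this violates ASPM.

\subsection{BShap explanations with equal increments}

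In Example~\ref{ex:aspm} the two features move by different amounts. That is the only obstruction.

\begin{proposition}
Fix $x$ and $x'$ with $d_\beta,d_\gamma>0$. BShap satisfies \eqref{eq:unit} for every model that is strongly monotonic in $\beta$ over $\gamma$ if and only if $d_\beta=d_\gamma$.
\end{proposition}
\begin{proof}
Translating the coordinates affects neither BShap nor strong monotonicity, so assume $x'=0$. If $d_\beta=d_\gamma$, then Theorem~\ref{thm:awpm} applies, since strong monotonicity implies weak monotonicity.

For the converse, note that any nondecreasing function of $s=z_\beta+z_\gamma$ is strongly monotonic. If $d_\beta>d_\gamma$, take $f=\min(s,d_\gamma)$. Then $f(z^S)$ equals $d_\gamma$ when $S$ meets $\{\beta,\gamma\}$ and $0$ otherwise, so $\BS_\beta=\BS_\gamma>0$. If $d_\beta<d_\gamma$, take $f=\min(\max(s,d_\beta),d_\gamma)$. Then $f(z^S)$ equals $d_\gamma$ when $\gamma\in S$ and $d_\beta$ otherwise, so $\BS_\beta=0<\BS_\gamma$. In both cases \eqref{eq:unit} fails.
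\end{proof}

\subsection{General attribution methods}

Besides the classification, \cite{chen} states two implications for arbitrary methods: that DIM implies AIM, and that ASPM implies AWPM. We used neither, and both need additional hypotheses.

\begin{example}
The method $A(x,x',f)=(x_2'-x_2,\,0)$ preserves DIM, because $A_i$ does not depend on $x_i$. It violates AIM when $x\ge x'$ and $x_2>x_2'$. The implication does hold for methods with $A_\alpha=0$ whenever $x_\alpha=x'_\alpha$, as one sees by raising $x_\alpha$ from $x'_\alpha$. BShap is such a method, so the use of the implication in \cite{chen} is sound.
\end{example}

\begin{example}
On $[0,2]^2$, let $p=(0,1)$ and $A_i=d_i\bigl(f(p+e_i)-f(p)\bigr)$. This method preserves ASPM by \eqref{eq:pair}. For $f(z)=z_1^2+z_2^2$, $x'=0$ and $x=(1,1)$ it returns $(1,3)$, so it violates AWPM even at the zero baseline.
\end{example}

\section{Conclusion}

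We have reproved Chen's classification directly from the two defining formulas. For both methods, AIM and AWPM are the same sign rule, applied first to the model and then to the difference between the model and its reflection. Each of the two remaining positive claims takes one line, and each negative claim takes one piecewise linear example.

Two directions seem worth pursuing. (1) Other kinds of domain knowledge may be expressible as a comparison between a model and a transformed copy of it, and may yield to the same argument. (2) For grouped features \cite{groups}, anonymity holds only for relabelings that respect the groups, and one can ask which pairwise guarantees remain between features in different groups.

\end{document}
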